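\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\wh}{\widehat{\mathbf{w}}}
\newcommand{\eo}{\epsilon_{\mathrm{opt}}}
\newcommand{\ep}{\epsilon_{\mathrm{prior}}}
\newcommand{\dd}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Passive Learning with Target Risk: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
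In this paper we revisit a theorem of Mahdavi and Jin: for a smooth loss with strongly convex risk, a learner who knows a feasible target risk can approach it at a geometric rate, with high probability. We give a one-page proof for their algorithm and their parameter values, with the domain radius updated as in their analysis. The proof bounds the exponential of the change in squared distance to the optimum, one example at a time, and then applies Markov's inequality. It needs no bias--variance decomposition, Bernstein inequality, peeling or case distinction. It also permits shorter stages, whose length grows as $\sqrt d$ instead of $d$, and an optimum on the boundary of the domain.
\end{abstract}

\section{Introduction}

A passive learner receives i.i.d.\ examples from an unknown distribution and must return a hypothesis $\w$ of small risk $\cL(\w)$. Even for strongly convex problems, coming within $\epsilon$ of the optimal risk $\eo$ generally takes on the order of $1/\epsilon$ examples. Mahdavi and Jin~\cite{MJ} studied a different goal. The learner is told a \emph{target risk} $\ep\ge\eo$ and has to reach risk $O(\ep)$. Their algorithm runs clipped stochastic gradient descent (SGD) for $m$ stages of equal length, adjusting the domain after each stage. For a $\beta$-smooth loss whose risk is strongly convex on a ball of radius $R$, and any $\varepsilon,\tau\in(0,1)$, their main theorem states that with high probability the output satisfies
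\begin{equation}\label{eq:MJ}
\cL(\wh_{m+1})\le\frac{\beta R^2}{2}\,\varepsilon^m+\Big(1+\frac{\tau}{1-\varepsilon}\Big)\ep .
\end{equation}
Thus $O(\log(1/\ep))$ stages suffice. No boundedness or tail condition is imposed on the loss or its gradients.

The proof in~\cite{MJ} splits the error of the clipped gradient into a bias and a martingale. The bias is handled by a lemma on clipped random variables, after a check that the mean gradient lies well below the clipping level. The martingale is handled by Bernstein's inequality and a peeling argument over its variance, which leaves two cases to be combined.

In this work we show that the split is unnecessary. For every single example, the error due to clipping and the square of the progress made in one step are both bounded by a small multiple of the loss on that example. This gives an exponential inequality that is \emph{linear in the loss}, and averaging it replaces the loss by the risk. The theorem follows in a few lines, and no result from the literature is needed.

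\subsection{More Related Work}

\paragraph{Smooth Losses and Small Risk}
The use of the self-bounding property to obtain fast rates at small risk is taken from Srebro, Sridharan and Tewari~\cite{SST}, as it is in~\cite{MJ}. Linear convergence of SGD down to a noise floor is proved in~\cite{MB,NSW}. Zhang and Zhou~\cite{ZZ} give a short proof of a bound like~\eqref{eq:MJ} for unclipped SGD with stages of fixed length, without knowledge of $\ep$. Our inequality~\eqref{eq:drift} is the clipped version of their one-step estimate. The bounds in~\cite{MB,NSW,ZZ} hold in expectation and concern other algorithms, so they do not give the theorem of~\cite{MJ}.

\paragraph{High Probability Bounds and Clipping}
Later analyses of clipped SGD, such as~\cite{GDG}, keep the split into bias and martingale. The closest to ours is that of Nguyen, Ene and Nguyen~\cite{NEN}, who follow~\cite{LNNEN} in building a supermartingale from function values and distances to the optimum. They still center the clipped gradient and estimate its bias and variance separately. Galli, Parletta and Paudice~\cite{GPP} absorb the variance of a martingale into the excess risk, for unclipped SGD with zero or sub-Gaussian noise at the optimum. Our probabilistic tools are also old. A quadratic bound on the exponential at a fixed rate underlies the variant of Freedman's inequality in~\cite{BLLRS}. Bounding the exponential of a truncated variable by a polynomial in the untruncated one is the idea behind Catoni's mean estimator~\cite{Catoni}. Our contribution is to apply these tools to the uncentered increment of the squared distance, where self-bounding controls all error terms together.

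\paragraph{Outline}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:idea} explains the idea. Section~\ref{sec:result} states the algorithm and the theorem, Section~\ref{sec:analysis} gives the proof, and Section~\ref{sec:conclusion} concludes. The appendix concerns a misprint in~\cite{MJ} and is not used in the proof.

\section{Preliminaries}\label{sec:prelim}

Examples $(\x,y)$ are drawn i.i.d., with $\x\in\R^d$ and $\|\x\|\le1$ in the Euclidean norm. The hypothesis class is $\cH=\{\w\in\R^d:\|\w\|\le R\}$. An example defines a loss $f(\w)=\ell(\dd{\w}{\x},y)$, and the risk is $\cL(\w)=\E f(\w)$. Let $\w_*$ minimize $\cL$ over $\cH$, and put $\eo=\cL(\w_*)$.

\begin{definition}[Strong convexity]
A function $F$ is $\alpha$-strongly convex on $\cH$ if $F(\w)-\frac\alpha2\|\w\|^2$ is convex on $\cH$.
\end{definition}

\begin{definition}[Smoothness]
A differentiable function $F$ is $\beta$-smooth if $F(\w')\le F(\w)+\dd{\nabla F(\w)}{\w'-\w}+\frac\beta2\|\w'-\w\|^2$ for all $\w,\w'$.
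\end{definition}

We make the assumptions used in~\cite{MJ}: each $\ell(\cdot,y)$ is nonnegative, convex and $\beta$-smooth on $\R$, and $\cL$ is $\alpha$-strongly convex on $\cH$. Then each $f$ is nonnegative, convex and $\beta$-smooth on $\R^d$, and $\kappa=\beta/\alpha\ge1$. Two standard consequences are
\begin{align}
\|\nabla f(\w)\|^2&\le2\beta f(\w),\label{eq:self}\\
\tfrac\alpha2\|\w-\w_*\|^2&\le\cL(\w)-\eo\qquad(\w\in\cH).\label{eq:growth}
\end{align}
The first is the self-bounding property. It follows from smoothness at $\w'=\w-\nabla f(\w)/\beta$, since $f(\w')\ge0$. The second follows from strong convexity and the optimality condition $\dd{\nabla\cL(\w_*)}{\w-\w_*}\ge0$.

\section{The Price of Clipping}\label{sec:idea}

For $\gamma>0$ and $\g\in\R^d$, let $\bv=\clip(\gamma,\g)$ have coordinates $v_i=\sign(g_i)\min(\gamma,|g_i|)$. We need only two properties of this operation:
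\begin{equation}\label{eq:clip}
\|\bv\|\le\min\big(\|\g\|,\gamma\sqrt d\big),\qquad
\|\g-\bv\|\le\frac{\|\g\|^2}{4\gamma}.
\end{equation}
The first is immediate. For the second, $(|g_i|-2\gamma)^2\ge0$ gives $|g_i-v_i|=\max(|g_i|-\gamma,0)\le g_i^2/(4\gamma)$, and we sum over $i$.

Here is the intuition for the proof. Clipped SGD pays for clipping, for taking steps of positive length, and for random fluctuation. When $\g=\nabla f(\w)$, each of these costs is at most a multiple of $\|\g\|^2$, and hence of $f(\w)$ by~\eqref{eq:self}. Convexity, on the other hand, guarantees a gain of $f(\w)-f(\w_*)$. So the three costs only reduce the coefficient of $f(\w)$ in the gain, and progress continues until the risk is within a constant factor of $\eo$.

\section{Algorithm and Main Result}\label{sec:result}

\subsection{Description of Algorithm}

Algorithm~\ref{alg} is the method of~\cite{MJ}. The symbol $\Pi$ denotes Euclidean projection.

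\begin{algorithm}[ht]
\caption{Clipped SGD in stages (Mahdavi and Jin)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta$, $T_1$, $m$, $\xi$, $\varepsilon$, and a radius increment $\rho$
\STATE $\wh_1=0$, $\Delta_1=R$
\FOR{$k=1,\dots,m$}
\STATE $\cH_k=\{\w\in\cH:\|\w-\wh_k\|\le\Delta_k\}$, \ $\gamma_k=2\xi\beta\Delta_k$, \ $\w_k^1=\wh_k$
\FOR{$t=1,\dots,T_1$}
\STATE Draw a new example, with loss $f_k^t$
\STATE $\w_k^{t+1}=\Pi_{\cH_k}\big(\w_k^t-\eta\clip(\gamma_k,\nabla f_k^t(\w_k^t))\big)$
\ENDFOR
\STATE $\wh_{k+1}=\frac1{T_1}\sum_{t=1}^{T_1}\w_k^t$, \ $\Delta_{k+1}=\sqrt{\varepsilon\Delta_k^2+\rho}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We give the increment $\rho$ a name because~\cite{MJ} uses two values for it. The proof of the main theorem there uses $\rho=2\tau\ep/\beta$, while the description of the algorithm prints $\rho=\tau\ep$. The two agree when the loss is scaled so that $\beta=2$. Our theorem gives~\eqref{eq:MJ} for the first value in all cases, and for the second whenever $\alpha\le2\le\beta$. The latter condition can always be arranged by rescaling the loss and the target, which leaves $\kappa$ unchanged. Some such condition is necessary: Appendix~\ref{app} shows that~\eqref{eq:MJ} can fail for $\rho=\tau\ep$ without it.

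\subsection{Main Result on Sample Complexity}

\begin{theorem}[Convergence Rate]\label{thm:main}
Under the assumptions of Section~\ref{sec:prelim}, let $\ep\ge\eo$ and $\varepsilon,\tau,\delta\in(0,1)$. Run Algorithm~\ref{alg} for $m\ge1$ stages with $\rho\ge2\tau\ep/\beta$ and
\begin{equation}\label{eq:param}
\xi=\frac{4\kappa}{\tau},\qquad
T_1\ge64\max\Big\{\frac{\xi\kappa\sqrt d}{\varepsilon}\ln\frac m\delta,\ \frac{\xi^2\kappa^2}{\varepsilon^2}\Big\},\qquad
\eta=\frac1{2\xi\beta\sqrt{T_1}}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cL(\wh_{m+1})\le\eo+\frac\alpha2\Big(R^2\varepsilon^m+\frac{\rho}{1-\varepsilon}\Big).
\end{equation}
In particular, \eqref{eq:MJ} holds with this probability whenever $2\tau\ep/\beta\le\rho\le2\tau\ep/\alpha$.
\end{theorem}

This contains the main theorem of~\cite{MJ}, which uses the same formulas for $\xi$ and $\eta$, together with
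\begin{equation}\label{eq:theirT}
T_1=4\max\Big\{\frac{\kappa(\xi^3d+2\xi\sqrt d)}{\varepsilon}\ln\frac{ms}{\delta},\ \frac{16\xi^2\kappa^2}{\varepsilon^2}\Big\},\qquad
s=\Big\lceil\log_2\frac{\xi\beta R^2}{\ep}\Big\rceil .
\end{equation}
Indeed, $\xi^2\ge16$, and $s\ge1$ whenever~\eqref{eq:theirT} is defined, so this $T_1$ satisfies~\eqref{eq:param}.

Substituting $\varepsilon=1/2$ and $\rho=2\tau\ep/\beta$ in Theorem~\ref{thm:main}, with the smallest admissible $T_1$, gives the sample complexity.

\begin{corollary}[Sample Complexity]
Let $\ep>0$ and $m=\max\{1,\lceil\log_2(\alpha R^2/(\tau\ep))\rceil\}$. With probability at least $1-\delta$, Algorithm~\ref{alg} reaches risk at most $(1+3\tau)\ep$ using
\[
mT_1=O\Big(m\Big(\frac{\kappa^4}{\tau^2}+\frac{\kappa^2\sqrt d}{\tau}\ln\frac m\delta\Big)\Big)
\]
examples.
\end{corollary}

\begin{remark}
The argument in~\cite{MJ} assumes $\xi\ge16\kappa$, which means $\tau\le1/4$. It uses $\nabla\cL(\w_*)=0$, which can fail on the boundary of $\cH$. It also drops the factor $d$ from the term $d\eta\gamma_k^2T_1/2$ before $\eta$ is chosen. The proof below is free of these three difficulties.
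\end{remark}

\section{Analysis}\label{sec:analysis}

As in~\cite{MJ}, we argue by induction over the stages. The inductive step is the following statement.

\begin{theorem}\label{thm:stage}
In the setting of Theorem~\ref{thm:main}, fix the examples of the stages before stage $k$, and suppose that $\w_*\in\cH_k$. Then, with probability at least $1-\delta/m$,
\[
\cL(\wh_{k+1})-\eo\le\frac\alpha2\Delta_{k+1}^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\w_*\in\cH_1=\cH$. By~\eqref{eq:growth}, the conclusion of Theorem~\ref{thm:stage} implies $\w_*\in\cH_{k+1}$. So for each $k$, the probability that this conclusion first fails at stage $k$ is at most $\delta/m$. Hence it holds at stage $m$ with probability at least $1-\delta$. Since $\Delta_{m+1}^2\le R^2\varepsilon^m+\rho/(1-\varepsilon)$, this proves~\eqref{eq:main}. The last assertion follows from $\alpha\le\beta$ and $\eo\le\ep$.
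\end{proof}

\subsection{Proof of Theorem~\ref{thm:stage}}

Drop the index $k$, writing $\Delta,\gamma,\w_t,f_t$, and let $\g_t=\nabla f_t(\w_t)$ and $\bv_t=\clip(\gamma,\g_t)$. Define
\[
r_t=\|\w_t-\w_*\|,\qquad
Z_t=\frac{r_{t+1}^2-r_t^2}{2\eta},\qquad
\lambda=\frac1{8\xi\beta\Delta^2\sqrt d}.
\]
The iterates and $\w_*$ lie in $\cH_k$, so $r_1\le\Delta$ and $r_t\le2\Delta$ for all $t$.

\paragraph{One example.}
Projection onto $\cH_k$ does not increase the distance to $\w_*$. Therefore
\begin{align}
Z_t&\le-\dd{\bv_t}{\w_t-\w_*}+\frac\eta2\|\bv_t\|^2\notag\\
&\le-\dd{\g_t}{\w_t-\w_*}+\Big(\frac{\Delta}{2\gamma}+\frac\eta2\Big)\|\g_t\|^2\notag\\
&\le f_t(\w_*)-f_t(\w_t)+\frac1\xi f_t(\w_t).\label{eq:drift}
\end{align}
The second line uses~\eqref{eq:clip} and $r_t\le2\Delta$. The third uses convexity, \eqref{eq:self}, and $\eta\le\Delta/\gamma=1/(2\xi\beta)$.

Projection does not increase the distance to $\w_t$ either, so $|r_{t+1}-r_t|\le\eta\|\bv_t\|$. As $r_{t+1}+r_t\le4\Delta$, we get $|Z_t|\le2\Delta\|\bv_t\|$. By~\eqref{eq:clip} and~\eqref{eq:self},
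\[
\lambda|Z_t|\le2\lambda\Delta\gamma\sqrt d=\frac12,\qquad
\lambda Z_t^2\le8\lambda\beta\Delta^2f_t(\w_t)\le\frac1\xi f_t(\w_t).
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, these bounds and~\eqref{eq:drift} give, for every possible example,
\begin{equation}\label{eq:key}
e^{\lambda Z_t}\le1-\lambda\Big[\Big(1-\frac2\xi\Big)f_t(\w_t)-f_t(\w_*)\Big].
\end{equation}

\paragraph{Averaging.}
Let $A_t=(1-2/\xi)\cL(\w_t)-\eo$. Both $\w_t$ and $A_t$ are determined by the examples before the $t$-th. Taking the expectation of~\eqref{eq:key} given those examples yields $\E_t e^{\lambda Z_t}\le1-\lambda A_t\le e^{-\lambda A_t}$. By the tower rule,
\[
\E\exp\Big(\lambda\sum_{t=1}^{T_1}(A_t+Z_t)\Big)\le1 .
\]
By Markov's inequality, $\sum_t(A_t+Z_t)\le\lambda^{-1}\ln(m/\delta)$ with probability at least $1-\delta/m$. The sum of the $Z_t$ telescopes and is at least $-\Delta^2/(2\eta)$. On this event, the convexity of $\cL$ gives
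\[
\Big(1-\frac2\xi\Big)\cL(\wh_{k+1})-\eo
\le\frac1{T_1}\sum_{t=1}^{T_1}A_t
\le\frac{\xi\beta\Delta^2}{\sqrt{T_1}}+\frac{8\xi\beta\Delta^2\sqrt d}{T_1}\ln\frac m\delta
\le\frac{\alpha\varepsilon\Delta^2}{4},
\]
because each of the two terms is at most $\alpha\varepsilon\Delta^2/8$ by~\eqref{eq:param}. Adding $2\eo/\xi=\alpha\tau\eo/(2\beta)\le\alpha\rho/4$, we obtain
\[
\Big(1-\frac2\xi\Big)\big(\cL(\wh_{k+1})-\eo\big)\le\frac\alpha4(\varepsilon\Delta^2+\rho)=\frac\alpha4\Delta_{k+1}^2 .
\]
Since $\xi\ge4$, we have $1-2/\xi\ge1/2$, and the theorem follows.\qed

\section{Conclusions}\label{sec:conclusion}

We have derived the theorem of Mahdavi and Jin from the deterministic inequality~\eqref{eq:key} and Markov's inequality. The proof also shows what the target risk is for: it keeps the radius large enough that $\w_*$ stays in the domain.

The dimension enters only through the bound $\|\bv\|\le\gamma\sqrt d$. If one clips the norm instead, taking $\bv=\min(1,\gamma/\|\g\|)\,\g$ as in~\cite{GDG}, then $\|\g-\bv\|=\max(\|\g\|-\gamma,0)$, and~\eqref{eq:clip} holds with $d$ replaced by $1$. The proof never uses the linear form of the predictors. So for this variant Theorem~\ref{thm:main} holds with $d$ replaced by $1$, for any nonnegative, convex, $\beta$-smooth losses on a separable Hilbert space whose risk is $\alpha$-strongly convex. This bears on the non-parametric question raised in~\cite{MJ}. It does not settle it for unregularized linear prediction, where $\|\x\|\le1$ forces $\kappa\ge d$.

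\appendix
\section{The Scale of the Radius Increment}\label{app}

We show that~\eqref{eq:MJ} can fail with $\rho=\tau\ep$ and the stage length~\eqref{eq:theirT} if the scale of the loss is unrestricted.

Let $n$ be a large integer, and put $M=16\sqrt n$, $q=1/(256n^4)$ and $\beta=4n^3M^2$. Take $d=R=1$, $x\equiv1$ and $\ell(w,y)=\frac\beta2(w-y)^2$. Let $y$ equal $M$ or $-M$ with probability $q/2$ each, and $0$ otherwise. Then $\alpha=\beta$ and $\cL(w)=\frac\beta2(w^2+n^{-3})$.

Choose $\ep=\eo=\beta/(2n^3)$ and $\varepsilon=\tau=1/2$, so that $\xi=8$ and $s=\lceil\log_2(16n^3)\rceil$. With $m=n$ and $\delta=ns\,e^{-n/4224}$, formula~\eqref{eq:theirT} gives $T_1=n$, and so $\eta=1/(\beta M)$. The bound~\eqref{eq:MJ} now reads
\[
\widehat w_{m+1}^{\,2}\le2^{-n}+n^{-3}.
\]

Since $\rho=M^2$, we have $\Delta_m\ge M$. Thus $\cH_m=\cH$, and no gradient is clipped in the last stage. Consider the event that the first label of the last stage is $M$ and the other $n^2-1$ labels are $0$. Its probability is $\frac q2(1-q)^{n^2-1}\ge q/4$, which exceeds $\delta$ for large $n$. On this event $w_m^1=0$ and $w_m^2=1$, and every later step multiplies the iterate by $1-1/M>0$. Hence $\widehat w_{m+1}\ge1/n$, which violates the displayed bound for large $n$.

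\end{document}
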